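\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{pro}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{A Short Proof of the Cost Bound for Real-Time Power Balancing with Storage and Flexible Loads under I.I.D. System States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A grid that relies on renewable generation must be balanced without knowing its future supply. Sun, Dong, and Liang designed a real-time algorithm for such a grid with storage, flexible loads, external markets, and a ramp-limited generator. They bounded its long-term optimality gap for bounded i.i.d.\ system states, nonnegative prices, and a nondecreasing generation cost. We give a short, self-contained proof of their theorem under the same assumptions. We hold the memory of the algorithm fixed, and use one convex combination to make the actions of an arbitrary feasible policy admissible for the per-slot problem. Averaging over time and telescoping a square then give the bound. The proof needs no relaxed problem, no optimal stationary policy, and no case analysis for ramping.
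\end{abstract}

\section{Introduction}
Wind and solar output cannot be scheduled, so a grid that depends on them needs other means of matching supply with demand. Storage, flexible loads, and conventional generation all help, but each ties the present decision to later ones. A battery has finite capacity, curtailment must stay small on average, and a generator can change its output only gradually.

Sun, Dong, and Liang \cite{sdl}, extending \cite{sdl14}, proposed a real-time algorithm that respects all three restrictions. Their main theorem \cite[Theorem 1]{sdl} assumes bounded i.i.d.\ system states. It says that the long-term cost of the algorithm exceeds the optimum by at most
\[
(1-r)g_{\max}\max\{p_{b,\max},C'_{\max}\}+B/V,
\]
and it gives a companion lower bound on the optimum. The first term is the price of the ramping limit, and the second decreases as the control parameter $V$ grows. Their proof takes prices to be nonnegative and the generation cost to be nondecreasing. In this paper, we give a simpler proof under the same assumptions.

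\begin{table*}[t]
\caption{Comparison with existing cost analyses}
\label{tab:lit}
\centering
\begin{tabular}{l|c|c|c|c|c}
\hline
 & \cite{sdl} & \cite{neely14} & \cite{hn} & \cite{blm} & This paper\\
\hline
Covers generator ramping & Y & & & & Y\\
\hline
Passes through a relaxed or convexified problem & Y & Y & Y & & \\
\hline
Uses optimality of stationary randomized policies & Y & Y & Y & & \\
\hline
Uses a zero duality gap & & & Y & & \\
\hline
Compares two per-slot problems case by case & Y & & & & \\
\hline
\end{tabular}
\end{table*}

The proof in \cite{sdl} has four stages. It first relaxes the storage and ramping constraints. It then obtains an optimal stationary randomized policy for the relaxed problem by citing \cite[Theorem 4.5]{neely}. Next, it introduces a second per-slot problem without ramping, and compares the optimizers of the two per-slot problems in three cases. Finally, it sums a Lyapunov drift inequality. Related Lyapunov methods are used for general storage models in \cite{qin}, and for microgrids in \cite{hu}, where ramping is also removed and later restored. The streamlined general treatment in \cite{neely14} still relies on \cite{neely} to characterize the optimum through stationary policies. Table~\ref{tab:lit} compares the ingredients of several analyses.

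The works closest to ours in technique bound the drift by a Lagrange dual function \cite{hn,rib,blm}. Huang and Neely \cite{hn} use the fact that this function never exceeds $V$ times the optimal cost, which they deduce from a zero duality gap for a convexified problem. Balseiro, Lu, and Mirrokni \cite{blm} show that weak duality is enough for online allocation with i.i.d.\ requests. We owe this principle to these works. Their models have no ramping constraint, however. Inserting their argument into \cite{sdl} would leave the second per-slot problem and its case analysis in place.

We instead treat the previous generator output as one more argument of the dual function, and contract the output of a competing policy toward it. This has the following consequences.
\begin{itemize}
\item The first three stages of the proof in \cite{sdl} are replaced by one inequality and its time average. No result from the literature on Lyapunov optimization or convex duality is invoked.
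\item Both parts of \cite[Theorem 1]{sdl} follow from a single bound. Its ramping constant is no larger than the original one, and it does not require convex costs.
\end{itemize}
The drift calculation that we keep is standard \cite{neely}. The model, the algorithm, and the idea of settling a ramping mismatch in the external market are those of \cite{sdl}.

Section~\ref{sec:sys} sets up the problem, Section~\ref{sec:real} states the algorithm and its guarantees, and Section~\ref{sec:con} concludes. Appendix~\ref{app:thm} proves the main theorem. For completeness, Appendix~\ref{app:feas} checks that the algorithm is feasible, a fact that the proof of the theorem does not use.

\section{System Model and Problem Statement}\label{sec:sys}
\subsection{System Model}
The grid of \cite{sdl} has one conventional generator (CG) and $N$ renewable generators (RGs). It runs in slots $t=0,1,\ldots$.

\subsubsection{Loads}
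Slot $t$ brings a base load $l_{b,t}$ and a flexible load $l_{f,t}\in(0,l_{f,\max}]$. A fraction $\delta_t$ of the latter is curtailed, so the served load is $l_{m,t}=l_{b,t}+(1-\delta_t)l_{f,t}$. For a given $\alpha\in[0,1]$, we require
\begin{gather}
0\le\delta_t\le1,\label{cd}\\
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[\delta_t]\le\alpha.\label{cqos}
\end{gather}

\subsubsection{RG and On-Site Storage}
RG $i$ produces $a_{i,t}\ge0$ and puts a signed amount $x_{i,t}$ into its storage unit. It delivers the remainder $a_{i,t}-x_{i,t}$, which must be nonnegative. With rate limits $x_{i,\min}<0<x_{i,\max}$ and energy state $s_{i,t+1}=s_{i,t}+x_{i,t}$, the constraints are
\begin{gather}
x_{i,\min}\le x_{i,t}\le\min\{a_{i,t},x_{i,\max}\},\label{cx}\\
s_{i,\min}\le s_{i,t}\le s_{i,\max}.\label{cs}
\end{gather}
The degradation cost is $D_i(x_{i,t})$.

\subsubsection{CG}
The CG produces $g_t$ at cost $C(g_t)$. For a ramping coefficient $r\in[0,1]$, it obeys
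\begin{gather}
0\le g_t\le g_{\max},\label{cg}\\
|g_t-g_{t-1}|\le rg_{\max}.\label{cr}
\end{gather}
The initial values $s_{i,0}$ and $g_{-1}$ are given and satisfy \eqref{cs} and \eqref{cg}.

\subsubsection{External Energy Markets}
The operator buys $e_{b,t}\ge0$ at price $p_{b,t}$ and sells $e_{s,t}\ge0$ at price $p_{s,t}$, where $p_{s,\min}\le p_{s,t}<p_{b,t}\le p_{b,\max}$. Power balance says that the net purchase $e_{b,t}-e_{s,t}$ equals
\[
z_t\triangleq l_{m,t}-g_t-\sum_{i=1}^N(a_{i,t}-x_{i,t}).
\]
The market bill $p_{b,t}e_{b,t}-p_{s,t}e_{s,t}$ is then
\[
\max\{p_{b,t}z_t,p_{s,t}z_t\}+(p_{b,t}-p_{s,t})\min\{e_{b,t},e_{s,t}\}.
\]
No other constraint involves $e_{b,t}$ or $e_{s,t}$. Minimizing over them therefore removes the last term, in both the long-term and the per-slot problem of \cite{sdl}.

\subsection{Problem Statement}
The system state $\bq_t\triangleq[a_{1,t},\ldots,a_{N,t},l_{b,t},l_{f,t},p_{b,t},p_{s,t}]$ is random and lies in a fixed bounded set. The action is $\bu_t\triangleq[x_{1,t},\ldots,x_{N,t},\delta_t,g_t]$, and its cost is
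\[
w_t\triangleq C(g_t)+\max\{p_{b,t}z_t,p_{s,t}z_t\}+\sum_{i=1}^ND_i(x_{i,t}).
\]
The power balancing problem is
\[
\textbf{P1}:\ \inf_{\{\bu_t\}}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[w_t]\quad\text{s.t. \eqref{cd}--\eqref{cr}},
\]
taken over causal, possibly randomized policies. Its value $w^{\opt}(r)$ is finite, since costs are bounded and the policy $x_{i,t}=\delta_t=0$, $g_t=g_{-1}$ is feasible.

The functions $C$ and $D_i$ are continuously differentiable. Their derivatives lie in $[C'_{\min},C'_{\max}]$ on $[0,g_{\max}]$ and in $[D'_{i,\min},D'_{i,\max}]$ on $[x_{i,\min},x_{i,\max}]$, respectively. By a \emph{slope} we mean a difference quotient in one variable with the others fixed. The market bill has slopes in $[p_{s,t},p_{b,t}]$ as a function of $z_t$. Hence the slopes of $w_t$ in $g_t$ lie in $[C'_{\min}-p_{b,\max},\,C'_{\max}-p_{s,\min}]$, and $w_t$ is Lipschitz in $g_t$ with constant
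\begin{equation}\label{kappa}
\kappa\triangleq\max\{p_{b,\max}-C'_{\min},\ C'_{\max}-p_{s,\min}\}.
\end{equation}
We take $C'_{\min}\ge0$ and $p_{s,\min}\ge0$, so that
\begin{equation}\label{kcomp}
\kappa\le\max\{p_{b,\max},C'_{\max}\}.
\end{equation}

\textbf{Remarks:} The two sign conditions are not listed in the statement of \cite[Theorem 1]{sdl}, but its proof uses both, in Cases 2 and 3 of Lemma 5 there. Our proof of the theorem needs them only for \eqref{kcomp}. The convexity of $C$ and $D_i$ assumed in \cite{sdl} is not needed.

\section{Real-Time Algorithm for Power Balancing}\label{sec:real}
\subsection{Description of Real-Time Algorithm}
The algorithm of \cite{sdl} has parameters $V>0$ and $\beta_1,\ldots,\beta_N\in\mathbb{R}$. It tracks curtailment with the virtual queue
\begin{equation}\label{qj}
J_0=0,\qquad J_{t+1}=\max\{J_t-\alpha,0\}+\delta_t.
\end{equation}
Write
\begin{align*}
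\bth_t&\triangleq[s_{1,t}-\beta_1,\ldots,s_{N,t}-\beta_N,\ J_t],\\
\bh_t&\triangleq[x_{1,t},\ldots,x_{N,t},\ \delta_t-\alpha].
\end{align*}

\noindent\textbf{Algorithm 1} \cite{sdl}\textbf{:} In slot $t$, observe $\bq_t$ and apply a minimizer of
\[
\textbf{P2}:\ \min_{\bu_t}\ Vw_t+\bth_t\cdot\bh_t\quad\text{s.t. \eqref{cd}, \eqref{cx}, \eqref{cg}, \eqref{cr}}.
\]
Then update the energy states and the queue.

\smallskip
This is problem P3 of \cite{sdl} with the market variables minimized out, up to a term that does not depend on the action. Its feasible set is a nonempty compact box, so a minimizer exists. Ties may be broken by any measurable rule based on present and past observations. A star marks the actions and costs of the algorithm. Note that \textbf{P2} depends on the past only through $(\bth_t,g_{t-1})$, which we call the \emph{memory}.

The following choice of parameters, taken from \cite[Proposition 1]{sdl}, enforces the two constraints that \textbf{P2} omits.

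\begin{pro}\label{pro:feas}
Suppose that, for every $i$,
\begin{gather}
\beta_i=V(p_{b,\max}+D'_{i,\max})-x_{i,\min}+s_{i,\min},\label{beta}\\
0<V\le\frac{s_{i,\max}-s_{i,\min}+x_{i,\min}-x_{i,\max}}{p_{b,\max}-p_{s,\min}+D'_{i,\max}-D'_{i,\min}}.\label{vmax}
\end{gather}
Then Algorithm 1 satisfies all constraints of \textbf{P1}.
\end{pro}
\begin{IEEEproof}
Given in Appendix~\ref{app:feas}.
\end{IEEEproof}

\subsection{Performance Analysis}
Let $w^*(r,V)$ be the objective of \textbf{P1} evaluated along Algorithm 1, and put
\[
B\triangleq\frac12(1+\alpha^2)+\frac12\sum_{i=1}^N\max\{x_{i,\min}^2,x_{i,\max}^2\}.
\]

\begin{theorem}\label{thm}
In the model of Section~\ref{sec:sys}, let $\bq_0,\bq_1,\ldots$ be i.i.d. For all $V>0$, all $\beta_1,\ldots,\beta_N$, and all $r,\tilde r\in[0,1]$,
\begin{equation}\label{main}
w^*(r,V)\le w^{\opt}(\tilde r)+\kappa(1-r)g_{\max}+B/V.
\end{equation}
In particular:
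\begin{enumerate}
\item $w^*(r,V)-w^{\opt}(r)\le(1-r)g_{\max}\max\{p_{b,\max},C'_{\max}\}+B/V$;
\item $w^{\opt}(r)\ge w^*(1,V)-B/V$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:thm}.
\end{IEEEproof}

\textbf{Remarks:}
\begin{itemize}
\item Statements 1) and 2) are exactly the conclusions of \cite[Theorem 1]{sdl}. Conditions \eqref{beta} and \eqref{vmax} matter only for feasibility.
\item In the simulation setup of \cite{sdl}, $C(g)=8g$, $p_{b,\max}=12$, and $p_{s,\min}=4$. There $\kappa=4$, against $12$ in statement 1). This gain could also be obtained in \cite{sdl} by keeping two terms that are discarded in Lemma 5.
\item The proof never uses causality of the competing policy. Hence \eqref{main} remains true if the policies in \textbf{P1} may see all future states.
\end{itemize}

\subsection{Discussion on Multiple CGs}
Suppose that there are several CGs, the $j$-th with capacity $g_{j,\max}$, ramping coefficient $r_j$, and cost $C_j$. Define $\kappa_j$ from $C_j$ as in \eqref{kappa}. The memory now contains all the outputs of the previous slot, and we apply the contraction \eqref{contract} to one output at a time. The rest of Appendix~\ref{app:thm} is unchanged. For i.i.d.\ states, it gives \eqref{main} with ramping term $\sum_j\kappa_j(1-r_j)g_{j,\max}$.

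\section{Conclusion and Future Work}\label{sec:con}
We have proved the cost bound of \cite{sdl} for i.i.d.\ states by comparing the algorithm directly with an arbitrary feasible policy. With the memory held fixed, the storage terms of that policy average to zero, its curtailment term has the right sign in the limit, and ramping costs one Lipschitz estimate. That estimate charges the worst possible mismatch in every slot. It would be useful to replace it by one that reflects how much the net load actually varies.

\appendices

\section{Proof of Proposition \ref{pro:feas}}\label{app:feas}
We use the threshold argument of \cite{sdl}. Only \eqref{cqos} and \eqref{cs} need checking. Since \textbf{P2} is posed on a box, each coordinate of a minimizer is optimal on its own interval when the others are fixed.

The slopes of $w_t$ in $x_{i,t}$ lie between $D'_{i,\min}+p_{s,\min}$ and $D'_{i,\max}+p_{b,\max}$. By \eqref{beta} and \eqref{vmax}, the slopes of the objective of \textbf{P2} in $x_{i,t}$ therefore lie in
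\[
[\,s_{i,t}+x_{i,\max}-s_{i,\max},\ \ s_{i,t}+x_{i,\min}-s_{i,\min}\,].
\]
If the left endpoint is positive, then $x^*_{i,t}=x_{i,\min}<0$, and the energy state falls. Otherwise $s_{i,t+1}\le s_{i,t}+x_{i,\max}\le s_{i,\max}$. If the right endpoint is negative, then $x^*_{i,t}=\min\{a_{i,t},x_{i,\max}\}\ge0$, and the energy state does not fall. Otherwise $s_{i,t+1}\ge s_{i,t}+x_{i,\min}\ge s_{i,\min}$. Induction on $t$ gives \eqref{cs}.

The slopes of the objective in $\delta_t$ are at least $J_t-K$, where $K\triangleq Vp_{b,\max}l_{f,\max}$. Thus $J_t>K$ forces $\delta^*_t=0$ and $J_{t+1}\le J_t$. Since $J_{t+1}\le J_t+1$ always holds, $J_t\le K+1$ for all $t$. By \eqref{qj}, $\delta^*_t-\alpha\le J_{t+1}-J_t$. Hence $\sum_{t<T}(\delta_t^*-\alpha)\le K+1$, which gives \eqref{cqos}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm}}\label{app:thm}
Take any policy that is feasible for \textbf{P1} with ramping coefficient $\tilde r$. Mark its quantities with a tilde, and let $\tilde w$ be its long-term cost. Put $\epsilon\triangleq\kappa(1-r)g_{\max}$.

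Let $f(\bth,\gamma,\bq)$ be the minimum value of \textbf{P2} when the memory is $(\bth,\gamma)$ and the state is $\bq$. Set $F(\bth,\gamma)\triangleq\E[f(\bth,\gamma,\bq_0)]$.\footnote{The function $f$ is continuous, being the minimum of a continuous function over a box whose endpoints vary continuously. For each fixed $t$, every random variable in the proof is bounded, so all expectations exist.}

\emph{1) Fixed memory.} Fix a deterministic pair $\bth\in\mathbb{R}^N\times[0,\infty)$ and $\gamma\in[0,g_{\max}]$. In the action $\tilde\bu_t$, replace $\tilde g_t$ by
\begin{equation}\label{contract}
(1-r)\gamma+r\tilde g_t .
\end{equation}
This point lies in $[0,g_{\max}]$ and within $rg_{\max}$ of $\gamma$. So the new action is feasible for \textbf{P2} with memory $(\bth,\gamma)$ and state $\bq_t$. The point is also within $(1-r)g_{\max}$ of $\tilde g_t$, so the cost rises by at most $\epsilon$, while $\tilde\bh_t$ is unchanged. Therefore
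\begin{equation}\label{comp}
f(\bth,\gamma,\bq_t)\le V(\tilde w_t+\epsilon)+\bth\cdot\tilde\bh_t .
\end{equation}
The left side has expectation $F(\bth,\gamma)$ for every $t$. Take expectations, average over $t<T$, and use $\sum_{t<T}\tilde x_{i,t}=\tilde s_{i,T}-s_{i,0}$:
\begin{align*}
F(\bth,\gamma)\le{}&\frac VT\sum_{t<T}\E[\tilde w_t+\epsilon]+\sum_{i=1}^N\theta_i\frac{\E[\tilde s_{i,T}]-s_{i,0}}{T}\\
&+\frac{\theta_{N+1}}{T}\sum_{t<T}\E[\tilde\delta_t-\alpha].
\end{align*}
As $T\to\infty$, the second term tends to zero by \eqref{cs}. The third has nonpositive upper limit, by \eqref{cqos} and $\theta_{N+1}\ge0$. Hence
\begin{equation}\label{key}
F(\bth,\gamma)\le V(\tilde w+\epsilon)\quad\text{for every such }(\bth,\gamma).
\end{equation}

\emph{2) Actual memory.} Under Algorithm 1, the memory $(\bth_t,g^*_{t-1})$ always lies in the range covered by \eqref{key}. It is a function of $\bq_0,\ldots,\bq_{t-1}$, and so is independent of $\bq_t$. Consequently
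\begin{equation}\label{slot}
\E[Vw^*_t+\bth_t\cdot\bh^*_t]=\E[F(\bth_t,g^*_{t-1})]\le V(\tilde w+\epsilon).
\end{equation}
For $i\le N$, the $i$-th coordinate of $\bth_t$ changes by $x^*_{i,t}$ in slot $t$. For the last coordinate, \eqref{qj} gives $J_{t+1}^2\le(J_t-\alpha)^2+2J_t\delta^*_t+1$. Expanding the squares yields
\[
\tfrac12\|\bth_{t+1}\|^2-\tfrac12\|\bth_t\|^2\le\bth_t\cdot\bh^*_t+B .
\]
Insert this in \eqref{slot}, sum over $t<T$, and drop $\E\|\bth_T\|^2\ge0$ to get
\[
\frac1T\sum_{t<T}\E[w^*_t]\le\tilde w+\epsilon+\frac BV+\frac{\|\bth_0\|^2}{2VT}.
\]
Letting $T\to\infty$ and taking the infimum over the competing policy proves \eqref{main}.

Statement 1) is \eqref{main} with $\tilde r=r$, combined with \eqref{kcomp}. Statement 2) is \eqref{main} with $(r,\tilde r)$ replaced by $(1,r)$. \hfill$\blacksquare$

\end{document}
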